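# Asymptotically Tight Egalitarian Bounds for Truthful Opinion Pooling with Payments and Many Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2024) make probabilistic-opinion feedback in reinforcement learning from human feedback (RLHF) truthful by charging labelers Vickrey–Clarke–Groves (VCG) costs. Their mechanism minimizes the labelers' total loss. We ask how well the *largest* loss can be approximated by any dominant-strategy mechanism with a measurable pooling rule and arbitrary costs, for $N$ labelers and $K$ answers.

Under the loss $\mathrm{KL}(\text{opinion}\,\|\,\text{pool})$, their mechanism has approximation ratio $\mathrm e\ln N+O(1)$. We construct one with ratio at most $\mathrm e\ln\min\{N,K\}+O(1)$, and we prove a lower bound of $\mathrm e\ln K-O(\ln\ln K)$. Under the squared Hellinger loss, their mechanism has ratio at most $4$, and we prove a lower bound of $4-O(\sqrt{\ln K/K})$. Both lower bounds hold for all $N$ sufficiently large in terms of $K$. They follow from a structure theorem: in a suitable many-labeler limit, a truthful rule responds to the convex hull of the opinions one direction at a time.

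## 1 Introduction

When one language model serves people who disagree, their feedback must be combined, and they may misreport it to pull the model their way. Park et al. (2024) let each labeler report a probability vector over candidate answers. For each loss in a Rényi-type family, they show that a power-mean pool minimizes the total loss and becomes truthful with VCG costs. Their framework also includes the egalitarian objective, which protects the worst-off person, but their mechanism does not optimize it.

Two questions follow. The first (**C1**) is **whether other costs can buy a fairer pool**. The second (**C2**) is **where such improvements must stop**. We measure fairness by the ratio of the largest loss to the smallest achievable largest loss.

For (**C1**), we show that under the KL loss every monotone, homogeneous, coordinatewise pool can be made truthful. This covers all the power-mean pools at once. Mixing the mean with a small multiple of the maximum then gives a ratio bounded independently of $N$.

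For (**C2**), our main result shows that this mixture is optimal for large $N$, including its leading constant. The same method shows that, under the Hellinger loss, the mechanism of Park et al. is already asymptotically optimal. So is a dictatorship, which uses no costs.

| Loss | Mechanism of Park et al. | Achievable | Lower bound for $N\ge N_0(K)$ |
|---|---|---|---|
| KL | $\mathrm e\ln N+O(1)$ | $\mathrm e\ln\min\{N,K\}+O(1)$ | $\mathrm e\ln K-O(\ln\ln K)$ |
| Squared Hellinger | at most $4$ | $4$ | $4-O(\sqrt{\ln K/K})$ |

The lower bounds assume neither anonymity, continuity, nor a coordinatewise form. The last point is the difficulty, because a truthful rule can let disagreement about one answer affect its treatment of another.

### 1.1 Related Works

**Strategic Feedback in RLHF.** Chakraborty et al. (2024) study egalitarian alignment without incentives. Sun et al. (2024) implement regularized welfare maximization with payments, and note that their construction does not cover the max-min objective. Kleine Buening et al. (2025) prove limits on strategyproof RLHF without payments.

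**Truthful Min-Max Optimization.** For scheduling on $N$ machines, Christodoulou et al. (2023) proved that the best deterministic truthful ratio is $N$. Anastasiadis et al. (2026) and Wang et al. (2026) recently proved a lower bound of $(N+1)/2$ for fractional and randomized mechanisms. We borrow two ideas from this literature. One is to compare a single conflict with many simultaneous conflicts (Christodoulou et al., 2010). The other is to find a nearly independent subinstance inside a large instance (Christodoulou et al., 2023).

**Convex Geometry.** Our structure theorem is modeled on the Steiner point, which is an integral over directions (Schneider, 2014). Durocher and Kirkpatrick (2006) used that point to approximate the smallest enclosing circle. Our proof uses the parallel movements of Rogers and Shephard (1958) and an analogue of the ultrahyperbolic equation of John (1938).

**Comparison with Recent Works.** The scheduling bounds grow with $N$, so Theorem 2 shows that they cannot transfer to our KL loss. Hastings and Ivkov (2026) study the largest Euclidean distance without payments. To our knowledge, no nontrivial egalitarian lower bound was known for either of our losses when payments are allowed.

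**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the closed unit ball and unit sphere of $\mathbb R^n$. The basis vectors are $e_i$, and $\mathrm e$ is Euler's number. We set $t^\pm=\max\{\pm t,0\}$. The support function of a compact convex set $S$ is $h_S(u)=\max_{p\in S}\langle u,p\rangle$. Distances between sets are Hausdorff distances. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Preliminaries

**Mechanisms.** There are $N\ge2$ labelers and $K\ge2$ answers. Labeler $i$ holds an opinion $P_i$, a probability vector with full support. A mechanism maps the reports to a probability vector $q$, called the pool, and to real costs $c_i$. Labeler $i$ minimizes $d(P_i,q)+c_i$. The mechanism is *dominant-strategy incentive-compatible* (DSIC) if reporting $P_i$ is optimal whatever the others report. Pooling rules are assumed Borel measurable throughout. Costs are unrestricted.

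**Losses and Pools.** We use two members of the family of Park et al., normalized to vanish at $p=q$:
$$d_1(p,q)=\mathrm{KL}(p\|q),\qquad d_{1/2}(p,q)=|\sqrt p-\sqrt q|^2 .$$
Their pool $\text{Agg-p}_\alpha$ is proportional to the coordinatewise $\alpha$-power mean of the reports. It minimizes the total $d_\alpha$ loss.

**Egalitarian Ratio.** Let $\mathrm{OPT}=\min_p\max_i d(P_i,p)$. The *ratio* of a mechanism is the least $\rho$ such that $\max_i d(P_i,q)\le\rho\,\mathrm{OPT}$ on every profile.

**Unnormalized KL Divergence.** Let $\ell(s,t)=s\ln(s/t)-s+t$, with $\ell(0,t)=t$, summed over coordinates for vectors. It is jointly convex and homogeneous of degree one, hence subadditive. For scalars,
$$(\sqrt s-\sqrt t)^2\le\ell(s,t)\le\frac{(s-t)^2}{t},\qquad \ell(s,t)\ge\frac t2-s,\qquad \ell(s,s\mathrm e^r)\ge\frac s3\min\{r^2,|r|\}.\tag{1}$$
Also, $\ell(s,t)\le2(\sqrt s-\sqrt t)^2$ when $t\ge s$.

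## 3 Truthful Aggregation via Coordinatewise Pooling

This section uses the KL loss. Its proofs are in Appendix B.

**An Example with an Outvoted Labeler.** Labeler 1 puts mass $\epsilon$ on the first answer, and every other labeler puts $\epsilon^2$ on it. All spread the remainder uniformly. As $\epsilon\to0$, the mean $\text{Agg-p}_1$ gives labeler 1 a loss of $(\ln N-1+1/N+o(1))\epsilon$. Giving the first answer mass $\epsilon/\mathrm e$ instead keeps every loss at $(1/\mathrm e+o(1))\epsilon$. So $\text{Agg-p}_1$ has ratio at least $\mathrm e(\ln N-1)$.

### 3.1 Algorithm

Let $W:(0,\infty)^N\to(0,\infty)$ be nondecreasing in each argument and homogeneous of degree one.

> **Algorithm 1: Coordinatewise Pooling with Costs**
>
> 1. For each answer $a$, set $w_a=W(P_1(a),\dots,P_N(a))$.
> 2. Output $q_a=w_a/\sum_b w_b$.
> 3. Let $\psi_{ia}(t)$ be $\ln w_a$ with $P_i(a)$ replaced by $t$. Charge
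> $$c_i=\ln\frac{2}{\sum_b w_b}+\sum_a\int_0^{P_i(a)}t\,\psi_{ia}'(t)\,dt .$$

The integral is the one-parameter payment of Myerson (1981). The first term cancels the effect of normalizing the pool.

### 3.2 Results and Analyses

**Theorem 1** *(Truthfulness of Coordinatewise Pools).* Under the KL loss, Algorithm 1 is DSIC. In particular, $\text{Agg-p}_\alpha$ can be made DSIC under this one loss for every $\alpha\in[-\infty,\infty]$.

This includes $\alpha=-\infty$, the rule that Park et al. use to illustrate manipulation.

**Theorem 2** *(Egalitarian Ratio).* Let
$$W(t_1,\dots,t_N)=\Big(1-\frac1K\Big)\frac1N\sum_i t_i+\frac1K\max_i t_i .$$
Under the KL loss, Algorithm 1 then has ratio at most $\mathrm e\ln\min\{N,K\}+O(1)$, and its costs lie in $[0,1+\ln2]$. The ratio of $\text{Agg-p}_1$ is $\mathrm e\ln N+O(1)$ for every $K\ge2$.

## 4 Lower Bounds via Decomposition by Direction

### 4.1 Results and Analyses

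**Theorem 3** *(Lower Bound for the KL Loss).* There is an absolute constant $C$ with the following property. For every $K\ge3$ there is $N_0(K)$ such that, for $N\ge N_0(K)$, every DSIC mechanism under $d_1$ has ratio at least
$$\mathrm e\ln K-4\mathrm e\ln\ln K-C .$$

**Theorem 4** *(Bounds for the Hellinger Loss).* Under $d_{1/2}$, both $\text{Agg-p}_{1/2}$ and the dictatorship $q=P_1$ have ratio at most $4$. For every $K\ge3$ there is $N_0(K)$ such that, for $N\ge N_0(K)$, every DSIC mechanism has ratio at least $4-C\sqrt{\ln K/K}$, where $C$ is absolute.

**Remark 1** (Randomization). Theorem 3 also applies to random pools when incentives and losses are evaluated in expectation. Let $\bar q_a=\exp(\mathbb E\ln q_a)/Z$, where $Z\le1$ is the normalizer. Then $\mathbb E\,\mathrm{KL}(p\|q)=\mathrm{KL}(p\|\bar q)-\ln Z$ for every $p$. So one can output $\bar q$ and add $-\ln Z$ to each cost.

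### 4.2 The Structure Theorem

Let $n\ge2$ and $\gamma=n^{-3}$, and let $\Omega\subseteq\mathbb R^n$ be open and convex. Consider Borel maps
$$y^N:\big(\Omega\cap\{\|x\|_1<N\}\big)^N\to\mathbb R^n,$$
given for infinitely many $N$.

- The sequence is *truthful* if each $y^N$ is cyclically monotone in each argument. That is, $\sum_j\langle y^N(z_j),z_{j+1}-z_j\rangle\le0$ around every finite cycle, with the other arguments fixed.
- It is *$\Lambda$-tame* if there is a function $c$ such that the following holds for each $x\in\Omega$ and $D\ge1$. For all large $N$, we have $|y^N-c(x)|\le\Lambda D^2$ on profiles whose points lie in $x+D\mathbb B$.

A pair $(x,S)$ is *feasible* if $S$ is compact and convex, $0\in S$, and $x+S+7\gamma\mathbb B\subset\Omega$. A profile is *near* $(x,S)$ if its convex hull is within $7\gamma$ of $x+S$.

**Theorem 5** *(Decomposition by Direction).* Let $(y^N)$ be truthful and $\Lambda$-tame. For each feasible pair there are a vector $F(x,S)$ and a nonnegative measure $\mu_{x,S}$ on $\mathbb S$, weakly continuous in $(x,S)$, with the properties below. Write
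$$\mu_x^{S,T}=\int_0^1\mu_{x,(1-t)S+tT}\,dt,\qquad \Pi_x(S,T;g)=\int g(u)\,u\,\big(h_T(u)-h_S(u)\big)\,d\mu_x^{S,T}(u).$$

1. Suppose a closed convex set $\mathcal Y$ contains the values of $y^N$ on all profiles near $(x,S)$, for all large $N$. Then $F(x,S)\in\mathcal Y$. Moreover, $\int u_j^2\,d\mu_{x,S}\le C_n\sup_{y,y'\in\mathcal Y}|y_j-y'_j|$, where $C_n$ depends only on $n$.
2. If $S\subseteq D\mathbb B$ with $D\ge1$, then $\mu_{x,S}(\mathbb S)\le n^{O(1)}\Lambda D^2$.
3. We have $F(x,T)-F(x,S)=\Pi_x(S,T;1)$. For every even, bounded Borel function $g$,
$$\Pi_x(S,T;g)+\Pi_x(T,U;g)=\Pi_x(S,U;g).$$
4. For fixed $S,T$ there is a finite measure $\lambda$ with $d\mu_x^{S,T}=f(x,u)\,d\lambda(u)$. The density $f$ is bounded when $x$ ranges over a compact set. For each $u$, it depends on $x$ only through $\langle u,x\rangle$.

Parts 3 and 4 say that the rule's response along $\pm u$ sees only the projection of the opinions onto $u$.

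For Theorem 3, we place the disputes on a small random set of answers and give the other answers a large, agreed probability. Directions that couple different disputes then have little effect. The rule must therefore treat many separate minorities nearly as generously as it treats one. It cannot afford this unless it gives each of them very little.

Appendix C proves Theorem 5. Appendices D and E deduce Theorems 3 and 4.

# Supplementary Materials

## A Limitations

The threshold $N_0(K)$ comes from compactness and is not explicit. We do not determine the best ratio for smaller $N$. The lower bounds are multiplicative and use profiles with small absolute losses, so they do not cover guarantees with an additive error. We treat only $d_1$ and $d_{1/2}$; in particular, we do not treat KL with its arguments reversed. Our costs are not budget-balanced.

## B Deferred Proofs in Section 3

### B.1 Proof of Theorem 1

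By monotonicity and homogeneity, $\psi_{ia}(t)$ is nondecreasing and $\psi_{ia}(t)-\ln t$ is nonincreasing. So $\psi_{ia}$ is locally Lipschitz with $0\le t\psi'_{ia}(t)\le1$, and the costs are finite.

Suppose labeler $i$ holds opinion $p$ and reports $r$. Up to a term independent of $r$, her loss plus cost is
$$\sum_a\Big(-p_a\psi_{ia}(r_a)+\int_0^{r_a}t\psi'_{ia}(t)\,dt\Big).$$
The $a$-th summand has derivative $(r_a-p_a)\psi'_{ia}(r_a)$, so it is minimized at $r_a=p_a$. ∎

### B.2 Proof of Theorem 2

The cost bound follows from $1\le\sum_aw_a\le2$ and $0\le t\psi'_{ia}\le1$.

Let $p$ attain $\mathrm{OPT}$, let $\bar P$ be the mean opinion, and let $M_a=\max_iP_i(a)$. Convexity gives $\ell(\bar P,p)\le\mathrm{OPT}$. Each term $\ell(M_a,p_a)$ is at most $\mathrm{OPT}$, so convexity also gives $\ell(w,p)\le2\,\mathrm{OPT}$. Fix a labeler with opinion $P$. Since $\ln t\le t-1$, we have $\mathrm{KL}(P\|q)\le\ell(P,w)$.

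**Step 1: Coordinates with $w_a\ge P_a$.** The inequalities of Section 2 give
$$\ell(P_a,w_a)\le2(\sqrt{P_a}-\sqrt{w_a})^2\le4\ell(P_a,p_a)+4\ell(w_a,p_a).$$
These coordinates contribute at most $12\,\mathrm{OPT}$.

**Step 2: Coordinates with $w_a<P_a$.** For $s\in[0,1]$, define
$$J(s)=\min_{z>0}\big[\ell(1,z)+(\mathrm e-1)\ell(s,z)\big]=-\ln z_s+(\mathrm e-1)s\ln\frac{s}{z_s},\qquad z_s=\frac{1+(\mathrm e-1)s}{\mathrm e}.$$
The function $J$ is decreasing, and $J(s)=1-O(s\ln(1/s))$ near zero. By (1), $J(s)\ge\frac12(1-\sqrt s)^2\ge(1-s)^2/8$.

Put $\theta=1/\min\{N,K\}$, $s=\bar P_a/P_a$ and $r=w_a/P_a$. Then $\max\{s,\theta\}\le r<1$, so
$$\ell(1,r)=\int_r^1\frac{1-t}{t}\,dt\le J(s)\int_\theta^{1/2}\frac{dt}{tJ(t)}+(1-s)^2\le\big(\ln\tfrac1\theta+O(1)\big)J(s).$$
Homogeneity gives $P_aJ(s)\le\ell(P_a,p_a)+(\mathrm e-1)\ell(\bar P_a,p_a)$. Hence these coordinates contribute at most $\mathrm e(\ln(1/\theta)+O(1))\,\mathrm{OPT}$.

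For $\text{Agg-p}_1$, the same proof applies with $w=\bar P$ and $\theta=1/N$. The example in Section 3 gives the matching lower bound. ∎

## C Proof of Theorem 5

Write $\Lambda_D$ for a bound of the form $n^{O(1)}\Lambda D^2$, and let $\Omega'=\{x:x+2\gamma\mathbb B\subset\Omega\}$. We use two standard facts:

- A smooth cyclically monotone map on an open convex set is the gradient of a convex function (Rockafellar, 1970, §24).
- Convex bodies whose support functions are polynomials on $\mathbb S$ are dense in Hausdorff distance (Schneider, 2014, §3.4).

**Step 1: Smoothing.** Fix a smooth probability density $\pi$ supported in $\gamma\mathbb B$ with $\int|\nabla\pi|\le n^{O(1)}$. Average $y^N$ over permutations of its arguments, and then set
$$\tilde y^N(x_1,\dots,x_N)=\mathbb E\,y^N(x_1+Z+Z_1,\dots,x_N+Z+Z_N),$$
where $Z,Z_1,\dots,Z_N$ are independent with density $\pi$.

For points in a compact subset of $\Omega'$ and large $N$, this map is smooth, permutation invariant, and cyclically monotone in each argument. Its Jacobians $J_i=\partial\tilde y^N/\partial x_i$ are therefore symmetric and positive semidefinite. Their sum is the derivative under a common translation. Differentiating the density of $Z$ and using tameness gives $\sum_i\operatorname{tr}J_i\le\Lambda_D$ on profiles in $x+D\mathbb B$. Since $\|J_i\|\le\operatorname{tr}J_i$, any two such profiles satisfy
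$$|\tilde y^N(\mathbf x)-\tilde y^N(\mathbf x')|\le\Lambda_D\max_i|x_i-x_i'|.\tag{2}$$

**Step 2: Making interior opinions irrelevant.** Fix $k$. For $2\le j\le k$, draw $n_j$ independently and uniformly from $\{1,\dots,M^{k+1-j}\}$. Put $n_1=N-\sum_{j\ge2}n_j$, where $M\to\infty$ slowly enough with $N$ that $n_1\ge1$.

Take the expectation of $\tilde y^N$ on the profile with $n_j$ copies of $x_j$. By (2) and Arzelà–Ascoli, a subsequence converges locally uniformly to a map $Y_k$ on $(\Omega')^k$ that satisfies (2). Sums of the $J_i$ are symmetric and positive semidefinite. So $Y_k$ is the gradient of a convex function in each argument, and also under common translation of all arguments.

We claim that
$$Y_k\text{ is constant as }x_j\text{ ranges over }\operatorname{conv}(x_1,\dots,x_{j-1}).\tag{3}$$
Compare the choices $x_j=x_1$ and $x_j=x_l$, where $2\le l<j$. In either case the profile is determined by the multiplicities at indices other than $1$ and $j$. These differ only in that $n_l$ becomes $n_l+n_j$, which changes their law by at most $1/M$ in total variation. So $Y_k$ takes the same value for all the choices $x_j\in\{x_1,\dots,x_{j-1}\}$. Level sets of the gradient of a convex function are convex, which proves (3).

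**Step 3: Passing to convex bodies.** Let $G$ be a convex body with $0$ in its interior and $x+G\subset\Omega'$. A *filling* of $G$ is a sequence of tuples $(p_1,\dots,p_L)\in G^L$, indexed by $L$, whose convex hulls converge to $G$. Evaluate $Y_{L^2}$ at the points $x+(l/L)p_j$, ordered by the *layer* $l=1,\dots,L$.

Any two fillings give values that differ by $o(1)$. Indeed, both hulls contain $(1-\eta_L)G$ for some $\eta_L\to0$. Make the following changes:

- Shrink every even layer from scale $l/L$ to scale $(1-\eta_L)(l-1)/L$. By (2), the value changes by $o(1)$.
- Each even layer now lies in the hull of the preceding layer. By (3), replacing it with the equally shrunk layer of the other filling changes nothing.
- Undo the shrinking, and repeat these operations for the odd layers $l\ge3$.
- Replace layer 1 directly. Its points move by $o(1)$.

Let $F_0(x,G)$ be the limit along a fixed nonprincipal ultrafilter. By (2), it is a continuous gradient field in $x$. It is also $\Lambda_D$-Lipschitz in $G\subseteq D\mathbb B$. To see this, choose half the points to fill each of two bodies, and match each point with its nearest point in the other body.

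Moreover, for every vector $w$,
$$\langle w,u\rangle\big(h_{G'}(u)-h_G(u)\big)\ge0\ \text{ for all }u\quad\Longrightarrow\quad\langle w,F_0(x,G')-F_0(x,G)\rangle\ge0.\tag{4}$$
By separation, the hypothesis gives $G\subseteq G'-\mathbb R_+w$ and $G'\subseteq G+\mathbb R_+w$. So there are matched fillings with $p'_j-p_j\in\mathbb R_+w$. Move the arguments of $Y_{L^2}$ one at a time. By monotonicity, no move decreases $\langle w,Y_{L^2}\rangle$, which proves (4).

**Step 4: Constructing the measures.** We now identify bodies with their support functions. Choose $\kappa>0$, depending only on $n$, such that $2\gamma+\psi$ is the support function of a body between $\gamma\mathbb B$ and $3\gamma\mathbb B$ whenever $\|\psi\|_{C^2}\le2\kappa$.

Let $(\phi_k)$ be a basis of the polynomial functions on $\mathbb S$. Put $\xi=\sum_kt_k\phi_k$, where the $t_k$ are independent and have smooth densities, with supports small enough that $\sum_k|t_k|\|\phi_k\|_{C^2}\le\kappa$. Define
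$$F_1(x,h)=\mathbb E\,F_0(x,h+2\gamma+\xi)$$
for $h=h_S+\psi$, where $\|\psi\|_{C^2}<\kappa$, $0\in S$, and $x+S+6\gamma\mathbb B\subset\Omega$.

Along any finitely many polynomial directions, $F_1$ is a convolution with a smooth density. It is therefore smooth along them, with derivatives continuous in $(x,h)$. By the Lipschitz bound, $\phi\mapsto D_hF_1[\phi]$ extends from polynomials to a vector measure $\sigma(u)\,d\mu^1_{x,h}(u)$, where $|\sigma|=1$ and $\mu^1_{x,h}(\mathbb S)\le n\Lambda_D$.

Apply (4) in the direction $\phi=\langle w,u\rangle\chi(u)^2$, for any polynomial $\chi$. By density of polynomials, $\langle w,u\rangle\langle w,\sigma(u)\rangle\ge0$ almost everywhere. This holds simultaneously for all rational $w$, hence for all $w$. Taking $w=u-\sigma(u)$ forces $\sigma(u)=u$. Thus
$$D_hF_1[\phi]=\int u\,\phi(u)\,d\mu^1_{x,h}(u).\tag{5}$$
In particular, $\int\phi\,d\mu^1=\sum_aD_h(F_1)_a[u_a\phi]$. So $\mu^1$ is weakly continuous, and its polynomial moments are smooth along polynomial directions.

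Set $F(x,h)=\mathbb EF_1(x+Z,h)$ and $\mu_{x,h}=\mathbb E\mu^1_{x+Z,h}$. These also satisfy (5), and part 2 follows.

All the perturbations together move the hull of a profile by at most $6\gamma+o(1)$. So every value of $F_0$ averaged in $F(x,S)$ lies in $\mathcal Y$. Also, $\int u_j^2\,d\mu=D_hF_j[u_j]$ is the integral of the $j$-th coordinates of these values against a derivative of a fixed density. That derivative has integral zero. This proves part 1.

**Step 5: Additivity.** For polynomials $\phi,\psi$, let $H(\phi,\psi)$ be the derivative of $\int\phi\,d\mu_{x,h}$ in the direction $\psi$. Equality of the mixed derivatives of $F_a$ gives
$$H(u_a\phi,\psi)=H(u_a\psi,\phi).\tag{6}$$
Hence $H(u_a\phi,u_b\psi)=H(u_au_b\psi,\phi)$ is symmetric in $a,b$. Using this symmetry twice, together with $\sum_cu_c^2=1$, gives
$$H(u_au_b\phi,\psi)=\sum_cH(u_au_b\phi,u_c^2\psi)=\sum_cH(u_c^2\phi,u_au_b\psi)=H(\phi,u_au_b\psi).$$
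So any even polynomial $g$ can be moved between the two arguments of $H$. By (6),
$$H(gu_a\phi,\psi)=H(u_a\phi,g\psi)=H(gu_a\psi,\phi).$$
This says that the one-form $\phi\mapsto\int gu_a\phi\,d\mu_{x,h}$ is closed. Its integral around a triangle of polynomial support functions is therefore zero.

Together with (5), this proves part 3 when the support functions and $g$ are polynomials. Polynomial approximation of the bodies from outside, with weak continuity, extends it to all feasible bodies. Finally, a finite signed measure that annihilates even polynomials has zero even part. It therefore annihilates all even, bounded Borel functions.

**Step 6: Dependence on the center.** Fix $S,T$, and let $\nu_z=\int_0^1\mu^1_{z,(1-t)S+tT}\,dt$. These measures have uniformly bounded mass. Disintegrate
$$\mathrm e^{-|z|}\,\nu_z(du)\,dz=\lambda(du)\,\tau_u(dz),$$
where each $\tau_u$ is a probability measure. Then $\mu_x^{S,T}$ has density
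$$f(x,u)=\int\pi(z-x)\,\mathrm e^{|z|}\,\tau_u(dz).$$
This density is smooth in $x$. On compact sets of $x$, it and its derivatives are bounded uniformly in $u$.

Since $F$ is a gradient in $x$, we have $\partial_bF_a=\partial_aF_b$. Differentiate this identity in a polynomial direction $\phi$, use (5), and integrate over $t$. The result is
$$\int\phi\,(u_a\partial_bf-u_b\partial_af)\,d\lambda=0.$$
Apply this at a countable dense set of $x$. Outside one $\lambda$-null set, $\nabla_xf(x,u)$ is then parallel to $u$ for every $x$. The set of feasible centers is convex, so $f(x,u)$ depends only on $\langle u,x\rangle$. Setting $f=0$ on the null set proves part 4. ∎

## D Proof of Theorem 3

Let $n=K-1$. Suppose that DSIC mechanisms with ratio at most $\rho$ exist for infinitely many $N$. It suffices to prove $\rho\ge\mathrm e\ln n-4\mathrm e\ln\ln n-O(1)$. We may assume that $n$ exceeds an absolute constant and that $\rho\le\mathrm e\ln n$.

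### D.1 Reduction to Rare Answers

Label the answers $0,\dots,n$, and let $\Omega=(\frac1{4n},\infty)^n$. To $x\in\Omega$ with $\|x\|_1<N$, associate the opinion $P(x)=(1-\|x\|_1/N,\;x/N)$. The pool $q$ has full support because its losses are finite. Define
$$y^N_a=\ln(Nq_a/q_0),\qquad a=1,\dots,n.$$
Up to a function of $x$ alone, $\mathrm{KL}(P(x)\|q)=-\ln q_0-\langle x,y^N\rangle/N$. Summing the incentive constraints around a cycle, as in Rochet (1987), shows that $(y^N)$ is truthful.

Fix a bounded subset of $\Omega$ and a positive vector $z$. For large $N$, every profile $(x_i)$ in that subset satisfies
$$\ell(p,\mathrm e^{y^N})\le\rho\max_i\ell(x_i,z)+1\qquad\text{for all }p\in\operatorname{conv}(x_1,\dots,x_N).\tag{7}$$
To check this, write
$$N\,\mathrm{KL}(P(x)\|q)=\ell\big(x,(Nq_a)_{a\ge1}\big)+N\ell(P(x)_0,q_0).$$
For the comparator $q=P(z)$, the last term tends to zero uniformly, by (1). For the actual pool, the ratio guarantee therefore bounds the first term by $\rho\max_i\ell(x_i,z)+o(1)$. By (1), the $Nq_a$ with $a\ge1$ are bounded, so $q_0\to1$. Dividing them by $q_0$ changes the first term by $o(1)$. Convexity in $p$ then gives (7).

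For a profile in $x+D\mathbb B$, take $z=x$. The right side of (7) is at most $4\rho nD^2+1$. By the last inequality in (1), the sequence is $n^{O(1)}$-tame with $c(x)=\ln x$. So Theorem 5 applies.

Let $x^0=\mathbf 1/n$. Suppose that $x\ge x^0$, that $0\in S\subset\mathbb R^n_+$, and that $\max_{p\in S}\ell(p,z_S)\le R$ for some $z_S\ge0$. Take $z=x+z_S$ in (7). On profiles near $(x,S)$, subadditivity bounds the right side by
$$\rho(R+49n\gamma^2)+1\le\rho R+2.$$
The hull of such a profile contains a point within $7\gamma$ of each point of $x+S$. Apply (7) near $x+e_i$ or near $x$, and then use (1) and part 1 of Theorem 5. This gives
$$F_i(x,S)\ge-\rho R-3\qquad\text{if }e_i\in S,\tag{8}$$
$$\sum_{a\in A}\mathrm e^{F_a(x,S)}\le2\rho R+8\qquad\text{if }x_a=1/n\text{ for all }a\in A,\tag{9}$$
$$\int u_k^2\,d\mu_{x,S}\le C_{n,R}\,x_k^{-1/2}.\tag{10}$$
For (8), we used $\ell(s,\mathrm e^y)\ge s(-y-1)$ for $s\ge1$. For (10), the last inequality in (1) confines $y^N_k$ to an interval of length $O_{n,R}(x_k^{-1/2})$ around $\ln x_k$.

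For $A\subseteq[n]$, put $S_A=\operatorname{conv}(\{0\}\cup\{e_a:a\in A\})$, and write $S_i=S_{\{i\}}$. For $S_i$, the choice $z_S=e_i/\mathrm e$ gives $R=1/\mathrm e$. For $S_A$ with $|A|\ge3$, the choice $z_S=\mathbf 1_A/|A|$ gives $R=\ln|A|$.

### D.2 Removing Interactions between Answers

Write $\Pi^i$ for the $i$-th coordinate of $\Pi_{x^0}$. Let $g_{A,i}$ be the indicator of the directions that are supported in $A$ and differ from $\pm e_i$.

**Lemma 1** *(Large Agreed Background).* For each nonempty $A\subsetneq[n]$ there is $v\ge0$, supported outside $A$, such that for all $i\in A$,
$$\liminf_{B\to\infty}\frac1B\int_0^B\big[F_i(x^0+tv,S_A)-F_i(x^0+tv,S_i)\big]\,dt\ \ge\ \Pi^i(S_i,S_{[n]};g_{A,i}).$$

*Proof.* For each $i\in A$, take $f$ and $\lambda$ from part 4 of Theorem 5 for the pair $(S_i,S_A)$. By Fubini's theorem, we can choose one $v\in(0,1)^{[n]\setminus A}$ such that, for each of these measures, almost every $u\perp v$ is supported in $A$.

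Fix $i$, and let $\phi=h_{S_A}-h_{S_i}\ge0$. The bracket in the lemma equals
$$\int u_i\,\phi(u)\,f(x^0+tv,u)\,d\lambda(u).$$

The contribution of $u\perp v$ does not depend on $t$. Since $\phi(\pm e_i)=0$, it equals $\Pi^i(S_i,S_A;g_{A,i})$. The support functions of $S_A$ and $S_{[n]}$ agree on directions supported in $A$. By part 3, this contribution is therefore $\Pi^i(S_i,S_{[n]};g_{A,i})$.

For the other directions, use $u_i\phi(u)\ge-\sum_{j\in A}u_i^-u_j^+$. It remains to prove that, for each $j$,
$$\frac1B\int_0^B\int_{u\not\perp v}u_i^-u_j^+\,f(x^0+tv,u)\,d\lambda(u)\,dt\longrightarrow0.\tag{11}$$

Fix $\eta>0$. By part 2, directions with $\min\{u_i^-,u_j^+\}<\eta$ contribute at most $\eta n^{O(1)}$, uniformly in $B$.

For any remaining direction, $u_i$ and $u_j$ have opposite signs. Choose $k\in\{i,j\}$ so that $u_k$ has the sign of $\langle u,v\rangle$. By part 4, the time average of $f(x^0+tv,u)$ equals
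$$a_k(T,u):=\frac1T\int_0^Tf(x^0+se_k,u)\,ds,\qquad T=\frac{B\langle u,v\rangle}{u_k}.$$
By (10), $\int u_k^2\,a_k(T,u)\,d\lambda=O_n(T^{-1/2})$. Hence $\sum_{l\ge1}a_k(2^l,u)$ is integrable on $\{|u_k|\ge\eta\}$.

For $2^{l-1}\le T\le2^l$ we have $a_k(T,u)\le2a_k(2^l,u)$. For $T\le1$, the averages are uniformly bounded. So on $\{|u_k|\ge\eta\}$ they have an integrable majorant, and they tend to zero almost everywhere as $T\to\infty$. Dominated convergence, followed by $\eta\to0$, proves (11). ∎

**Lemma 2** *(Small Weights).* If $g$ is even and Borel with $0\le g\le\beta\le1$, then
$$\Pi^i(S_i,S_{[n]};g)\ge-1-O(\beta\ln^2n).$$

*Proof.* Let $L=n^{O(1)}$ be the mass bound of part 2 for $D=1$. Directions with $|u_i|<1/L$ contribute at least $-1$. Let $g'=g\,\mathbf 1\{|u_i|\ge1/L\}$, and introduce
$$T=\operatorname{conv}\big(\{0\}\cup(Le_i+S_{[n]})\big),\qquad h_T=(Lu_i+h_{S_{[n]}})^+.$$
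We have $u_i(h_T-h_{S_{[n]}})\ge0$ everywhere. We also have $u_i(h_T-h_{S_i})\ge0$ wherever $g'>0$, because both support functions vanish when $u_i\le-1/L$. By part 3,
$$\Pi^i(S_i,S_{[n]};g')=\Pi^i(S_i,T;g')-\Pi^i(S_{[n]},T;g')\ge-\beta\big[F_i(x^0,T)-F_i(x^0,S_{[n]})\big].$$

Since $T\subseteq LS_i+S_{[n]}$, we may take $R=L+\ln n$ for $T$. Then (9) gives $F_i(x^0,T)\le O(\ln n)$. By (8), $F_i(x^0,S_{[n]})\ge-O(\ln^2n)$. ∎

### D.3 Combining the Bounds

Let $m=\lfloor n/\ln^2n\rfloor$. Choose a uniformly random $m$-element set $A\subset[n]$ and a uniformly random $i\in A$.

Every direction other than $\pm e_i$ has a nonzero coordinate besides $i$. Given $i$, that coordinate lies in $A$ with probability at most $m/n$. So $0\le\mathbb E[g_{A,i}\mid i]\le m/n$, and Lemma 2 gives
$$\mathbb E\,\Pi^i(S_i,S_{[n]};g_{A,i})\ge-O(1).$$
By Lemma 1, there are therefore a set $A$ and a center $x\ge x^0$, equal to $1/n$ on $A$, such that
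$$\frac1m\sum_{i\in A}F_i(x,S_A)\ \ge\ \frac1m\sum_{i\in A}F_i(x,S_i)-O(1).$$

By (8), the right side is at least $-\rho/\mathrm e-O(1)$. By (9) and Jensen's inequality, the left side is at most
$$\ln\frac{2\rho\ln m+8}{m}\le-\ln n+4\ln\ln n+O(1).$$
Rearranging proves the theorem. ∎

## E Proof of Theorem 4

**Step 1: Upper bounds.** Let $p$ attain $\mathrm{OPT}$. For $\text{Agg-p}_{1/2}$ we have $\sqrt q=s/|s|$, where $s=\frac1N\sum_i\sqrt{P_i}$ and $|s|\le1$. Thus
$$\langle\sqrt q,\sqrt p\rangle\ge\langle s,\sqrt p\rangle\ge1-\mathrm{OPT}/2,$$
so $|\sqrt q-\sqrt p|^2\le\mathrm{OPT}$. The same bound holds for $q=P_1$. The triangle inequality gives ratio at most $4$ in both cases.

**Step 2: Reduction to Euclidean loss.** Suppose that DSIC mechanisms with ratio at most $\rho\le4$ exist for infinitely many $N$. Let $n=K-1$, which we may assume large, and let $\Omega=(0,\infty)^n$. Fix $N$, and write
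$$\sqrt{P_i}=\big(\sqrt{1-\epsilon^2|x_i|^2},\ \epsilon x_i\big),\qquad\sqrt q=\big(\sqrt{q_0},\ \epsilon y\big).$$
On bounded sets of profiles, the ratio guarantee keeps $y$ bounded as $\epsilon\to0$. Hence $\epsilon^{-2}d_{1/2}(P_i,q)=|x_i-y|^2+o(1)$ uniformly. Summing the incentive constraints around a fixed cycle gives cyclic monotonicity up to $o(1)$.

Convolve each argument with a smooth density supported in $\gamma\mathbb B\cap\mathbb R^n_+$. Then take a locally uniform subsequential limit as $\epsilon\to0$. The resulting maps $y^N$ form a truthful sequence. For every $z\in\Omega$ and every $p$ in the hull of the profile,
$$|p-y^N|\le\sqrt\rho\,\max_i|x_i-z|+3\gamma.\tag{12}$$
The sequence is thus $O(1)$-tame with $c(x)=x$, and Theorem 5 applies.

**Step 3: Hiding an outlier.** Fix $x=2n\mathbf 1$ and $\theta\in(0,1)$. For $v\in\mathbb S$, let $S_v=\operatorname{conv}(\theta\mathbb B\cup\{v\})$.

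Partition $\mathbb S$ into Borel sets $U_z$, indexed by $z\in\{\pm e_1,\dots,\pm e_n\}$, with $\langle u,z\rangle\ge n^{-1/2}$ on $U_z$. Define
$$T_z=\operatorname{conv}\big(\theta\mathbb B\cup\{\sqrt n\,z\}\big),\qquad E_z=U_z\cap\{\langle u,v\rangle>\theta\},\qquad g_z=\mathbf 1_{E_z\cup(-E_z)}.$$
On $E_z$ we have $h_{T_z}\ge1\ge h_{S_v}$. On $-E_z$, both support functions equal $\theta$. So $\langle v,\Pi_x(S_v,T_z;g_z)\rangle\ge0$. Also, $\sum_zg_z=1$ wherever $h_{S_v}\ne\theta$. Part 3 now gives
$$\langle v,F(x,S_v)-F(x,\theta\mathbb B)\rangle\le\sum_z\langle v,\Pi_x(\theta\mathbb B,T_z;g_z)\rangle\le\sqrt n\sum_z\mu_x^{\theta\mathbb B,T_z}\{u:|\langle u,v\rangle|>\theta\}.$$

The measures on the right do not depend on $v$, and they have mass $n^{O(1)}$. For uniformly random $v$, the spherical cap bound gives $\Pr(|\langle u,v\rangle|>\theta)\le2\mathrm e^{-n\theta^2/2}$. Take $\theta=C'\sqrt{\ln n/n}$ for a large absolute constant $C'$. Then some $v$ makes the right side at most $\theta$.

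The set $S_v$ lies in a ball of radius $(1+\theta)/2$. By (12) and part 1,
$$|F(x,\theta\mathbb B)-x|=O(\theta),\qquad|x+v-F(x,S_v)|\le\sqrt\rho/2+O(\theta).$$
Taking inner products with $v$ yields $1\le\sqrt\rho/2+O(\theta)$. Therefore $\rho\ge4-O(\sqrt{\ln K/K})$. ∎
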